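\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\littleheader}[1]{\medskip\noindent\textbf{#1} }
\newenvironment{proofsketch}{\par\noindent{\bfseries Proof Sketch:} }{\hfill\qed\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Fast Principal Component Analysis\\ with Little or No Chance of Failure}
\author{Claude}
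\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sketching performs Principal Component Analysis (PCA) on an $n\times d$ matrix $A$ in time proportional to $\nnz(A)$, its number of non-zero entries. It does so at a risk of failure, and lowering the risk to $\delta$ has meant repeating the computation about $\log(1/\delta)$ times. We show that the risk can be removed, or made exponentially small, far more cheaply.
First, for every $\gamma>0$ we compute a $(1+\eps)$-approximate rank-$k$ PCA \emph{deterministically} in time $O(\nnz(A)(\sqrt{k}/\eps)^{1+\gamma})+(n+d)\,\poly(k/\eps)$. For fixed $\eps$, the leading term is below the cost of $k$ matrix-vector products.
Second, we compute it with failure probability $\delta$ in time $O(\nnz(A))+(n+d)\,\poly(k/\eps)+\poly(\log(1/\delta))$, and we prove a similar bound for subspace embeddings and least squares. A failure probability of $\exp(-\nnz(A)^{\Omega(1)})$ is therefore free. These randomized bounds assume a fixed expander graph that does not depend on the data; an explicit one costs a factor $\log^{O(1)}(k/\eps+\log((n+d)/\delta))$ for PCA. Both algorithms apply to distributed PCA and $k$-means clustering, with purely relative error and no extra communication.
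\end{abstract}

\section{Introduction}

Large data sets are often sparse and spread over many servers, and a common first step in analyzing them is Principal Component Analysis (PCA). Given a matrix $A\in\R^{n\times d}$ whose rows are the points, the task is to find a matrix $X$ of rank at most $k$ with
\begin{equation}\label{eq:pca}
\|A-X\|_F^2\le(1+\eps)\|A-A_k\|_F^2,
\end{equation}
where $A_k$ is the best rank-$k$ approximation. In the protocol {\sf disPCA} \citep{fss13,bklw14}, each server sends its leading singular vectors and values to a coordinator, who combines them. The result also serves for $k$-means clustering and other $\ell_2$-error fitting problems.

The protocol is deterministic, but its local singular value decompositions (SVDs) are slow. \citet{bklw14} accelerate it with sparse subspace embeddings \citep{cw13,mm13,nn13}, which run in input-sparsity time, that is, in time proportional to $\nnz(A)$. These embeddings can fail, and a failure on one server can spoil the answer. Their remedy is to compute $O(\log(1/\delta))$ embeddings and test them against each other. They also consider the deterministic Frequent Directions algorithm \citep{liberty13,glpw16}, and point out that it does not seem to benefit from sparsity.

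Two basic questions remain. First, how fast can sparse PCA be done with no randomness at all? Second, must the number of passes over the data grow with $\log(1/\delta)$? The second question matters whenever one takes a union bound over exponentially many events. At $\delta=2^{-d}$, for example, repeating a sparse embedding costs as much as computing $A^\top A$ exactly.

\littleheader{Our Contributions.}
We obtain the following results.

{\it Deterministic PCA:} For every constant $\gamma>0$, Theorem~\ref{thm:det} achieves \eqref{eq:pca} deterministically in time
\[
O\big(\nnz(A)\,(\sqrt{k}/\eps)^{1+\gamma}\big)+(n+d)\,\poly(k/\eps).
\]
There is no assumption on the spectrum or the entries of $A$, and the time is linear for fixed $k$ and $\eps$. To our knowledge this is the first deterministic bound for general sparse matrices whose leading term is sublinear in $k$. Even randomized block power and Krylov methods spend $\Omega(k)$ time per non-zero entry \citep{mm15}. The bound uses fast matrix multiplication; without it the leading term is $O(\nnz(A)(k/\eps)^{1+\gamma})$.

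{\it High Probability without Repetition:} With probability $1-\delta$, Theorem~\ref{thm:embed} computes a subspace embedding of $A$ in time
\[
O(D\cdot\nnz(A))+\poly(d/\eps)+\poly(\log(1/\delta)),
\]
and Theorem~\ref{thm:rand} achieves \eqref{eq:pca} in time
\[
O(D\cdot \nnz(A))+(n+d)\,\poly(k/\eps)+\poly(\log(1/\delta)).
\]
Here $D$ is the degree of an expander graph that is independent of the data. If the graph is supplied to the algorithm, then $D=8$. If the algorithm builds the graph, then $D$ is polylogarithmic in $d/\eps$ (respectively $k/\eps$) and in $\log((n+d)/\delta)$, so the leading term depends only doubly logarithmically on $1/\delta$. Oblivious sparse embeddings provably cannot do this (Proposition~\ref{prop:obl}).

{\it Distributed $\ell_2$-Error Fitting:} Either algorithm can replace the local SVD in {\sf disPCA} (Theorem~\ref{thm:dist}). The communication bounds of \citet{bklw14} are unchanged, and the additive error of their accelerated protocol does not arise.

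We do not obtain a deterministic algorithm whose leading term is independent of $k$; this remains open. Our results are asymptotic and assume exact arithmetic. The lower-order polynomials have large degree, and we make no claim about practical speed.

\littleheader{Related Work.}
Frequent Directions achieves \eqref{eq:pca} deterministically in time $O(ndk/\eps)$ \citep{glpw16}. Merging its sketches along a binary tree, each stored only on the columns it touches, gives a leading term $O(\nnz(A)(k/\eps)^2\log n)$. Its published variants for sparse matrices are randomized and spend $\Omega(k)$ time per non-zero entry \citep{glp16,huang19}. \citet{bdmrsw24} give fast deterministic algorithms for matrices with bounded entries, with additive error. Deterministic row selection \citep{bss12,cnw16,cdfs26} takes polynomial time, and we apply it only to very small matrices. Its use for low-rank approximation, with a ridge term and a separate constraint on the tail, follows \citet{cemmp15} and \citet{cmm17}.

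Sparse oblivious embeddings have been studied intensively; see \citet{cdd25,tikhomirov26,bbgmsw26} for recent work. Their sparsity must grow with $\log(1/\delta)$. Very small failure probabilities were studied for sparse recovery by \citet{gnprs13}, and for several combinatorial problems by \citet{gm16}. Our embedding builds on three known ideas: peeling on expander graphs \citep{ss96}, the collision bound of \citet{bgiks08}, and the fact that uniform sampling works once a few important rows are treated separately \citep{clmmps15}. For the optimal communication of randomized distributed PCA, see \citet{bwz16}.

\section{Preliminaries}

\littleheader{Computation Model.}
A sparse matrix is given as a list of its non-zero entries, and a low-rank matrix is output as a product of two thin factors. Arithmetic operations, comparisons and square roots on reals take unit time, as does drawing a uniformly random index. As usual, the SVD of an $a\times b$ matrix is charged $O(ab\min\{a,b\})$ time. Constants and the degrees of polynomials may depend on $\gamma$.

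\littleheader{Approximate PCA and $\ell_2$-Error Fitting.}
We write $\|A\|$ for the spectral norm, $\sigma_i(A)$ for the $i$-th singular value, $A_t$ for the rank-$t$ truncated SVD, $A^+$ for the pseudoinverse, and $H^{+/2}=(H^+)^{1/2}$. Points are row vectors. The \emph{leverage score} of a row $a$ of $A$ is $\tau=a(A^\top A)^+a^\top$. It satisfies $a^\top a\preceq\tau A^\top A$, and the scores sum to the rank of $A$.

The target rank $k$ is fixed throughout, and $T(A)=\|A-A_k\|_F^2$ is the \emph{tail} of $A$. The letter $\ell$ denotes an integer with $\ell\ge\max\{k,2\}$.

\begin{defn}
A matrix $\wh A$ is an \emph{$\ell$-proxy} of $A$ if $\|A-\wh A\|^2\le T(A)/\ell$.
\end{defn}

A proxy preserves the cost of every rank-$k$ fit, up to a constant. The next lemma plays the role of the close projection property of \citet{bklw14}; see also \citet{cemmp15}.

\begin{lemma}\label{lem:cost}
Let $0<\eps\le 1/2$ and $\ell\ge 32k/\eps^2$. Let $\wh A$ be an $\ell$-proxy of $A$, and let $c=T(A)-\|\wh A-A_k\|_F^2$. Then every $X$ of rank at most $k$ satisfies
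\[
(1-\eps)\|A-X\|_F^2\le\|\wh A-X\|_F^2+c\le(1+\eps)\|A-X\|_F^2 .
\]
In particular $\|A-\wh A_k\|_F^2\le T(A)/(1-\eps)$, and $c\ge(1-\eps)T(A)-T(\wh A)$.
\end{lemma}

\begin{fact}\label{fact:basic}
\begin{enumerate}
\item[(a)] If the rows (or the columns) of $A$ are partitioned into submatrices $A^{(i)}$, then $\|A\|^2\le\sum_i\|A^{(i)}\|^2$ and $\sum_iT(A^{(i)})\le T(A)$.
\item[(b)] If $B^\top B\preceq cA^\top A$ or $BB^\top\preceq cAA^\top$, then $\sigma_i^2(B)\le c\,\sigma_i^2(A)$ for all $i$, and so $T(B)\le c\,T(A)$.
\item[(c)] Always $\sigma_i(B)\le\sigma_i(A)+\|A-B\|$. For $t>k$ we have $\sigma_{t+1}^2(A)\le T(A)/(t-k)$, and hence $\|A-B_t\|\le2\|A-B\|+\sqrt{T(A)/(t-k)}$.
\end{enumerate}
\end{fact}
The tail bound in (a) holds because every submatrix of $A_k$ has rank at most $k$. The rest follows from the triangle inequality and the min-max characterization of singular values.

\littleheader{Tools.}
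We use the following published results.

\begin{fact}[\citealp{glpw16}]\label{fact:fd}
Given $C\in\R^{a\times w}$, Frequent Directions deterministically computes, in time $O(aw\ell)$, a matrix $B$ with at most $k+\ell$ rows such that $0\preceq C^\top C-B^\top B\preceq (T(C)/\ell)I$. Hence $CVV^\top$ is an $\ell$-proxy of $C$, where the columns of $V$ are an orthonormal basis of the row space of $B$.
\end{fact}

A \emph{selection matrix} is a diagonal matrix with its zero rows deleted. Multiplying by it on the left keeps some rows and rescales them.

\begin{fact}[\citealp{cnw16}, extending \citealp{bss12}]\label{fact:bss}
Given $U$ with $\|U\|\le1$ and $\|U\|_F^2\le\rho$, where $\rho\ge1$, a deterministic polynomial-time algorithm finds a selection matrix $S$ with $O(\rho)$ rows such that $\|(SU)^\top SU-U^\top U\|\le1/4$.
\end{fact}

\begin{fact}[\citealp{lr83}]\label{fact:lr}
For every $\gamma>0$ there is an integer $q$ such that a $b\times b^q$ matrix and a $b^q\times b$ matrix can be multiplied in $O(b^{q+1+\gamma})$ operations.
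\end{fact}

\begin{fact}[\citealp{guv09}]\label{fact:guv}
For all $K\le N$ one can deterministically construct, in time $\poly(N)$, a bipartite graph with $N$ left vertices of degree $D=O(\log^4N)$ and at most $D^2K^2$ right vertices, in which every set of $j\le K$ left vertices has at least $3Dj/4$ neighbors.
\end{fact}

\section{Deterministic PCA}\label{sec:det}

Both of our PCA algorithms come from one deterministic reduction. It turns PCA of an arbitrary matrix into a task on matrices with only about $\ell$ rows. The task, which we call {\sf Gram}, takes a matrix $M$ and returns $G$ with
\begin{equation}\label{eq:gram}
\tfrac12MM^\top\preceq G\preceq\tfrac32MM^\top .
\end{equation}
See Algorithm~\ref{alg:reduce} for the details.

For intuition, note that a very sparse matrix without heavy rows has no large singular value, so PCA may ignore it. This lets us discard everything outside a few blocks whose total area is $O(\ell\cdot\nnz(A))$.

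\begin{lemma}\label{lem:trim}
Suppose every column of $M$ has at most $s$ non-zero entries. Keeping the $2\ell s$ rows of largest norm and zeroing the others gives an $\ell$-proxy of $M$.
\end{lemma}

Frequent Directions on these blocks would still cost $\ell^2$ per non-zero entry of $A$, so we first reduce their height by a factor $\ell^2$. The natural way, as in {\sf disPCA}, is to cut a block into bands of rows and project each band on its top singular vectors. But this multiplies the data by $\ell$ vectors and destroys its sparsity. Instead we replace each band by $O(\ell)$ of \emph{its own rows}. These can be chosen from a rough Gram matrix alone.

\begin{lemma}\label{lem:select}
There is an integer $h$ with $\ell\le h=O(\ell)$ for which the following holds. Let $M$ have at most $b$ rows, where $b\ge\ell$, and let $G$ satisfy \eqref{eq:gram}. From $G$ alone one can deterministically compute, in time $\poly(b)$, a selection matrix $S$ with at most $h$ rows and a matrix $W$ such that
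\begin{enumerate}
\item[(a)] $\|W\|^2\le2$ and $\|M-WSM\|^2\le3T(M)/\ell$;
\item[(b)] $\|SM\Pi\|_F^2\le3\|M\Pi\|_F^2+12\,T(M)$ for every orthogonal projection $\Pi$.
\end{enumerate}
\end{lemma}

The selected rows are as sparse as before, and part (b) keeps their tail under control, so the step can be repeated. Bands of height $O(\ell^{1+\gamma})$ and a constant number of rounds are then enough.

\begin{algorithm}[t]
\caption{Computing a low-rank proxy from small Gram matrices}
\label{alg:reduce}
\begin{algorithmic}[1]
\REQUIRE $A\in\R^{n\times d}$ and $k,\ell,\gamma$. Set $g=\lceil\ell^\gamma\rceil$, $b=gh$, $R=\lceil2/\gamma\rceil$.
\FOR{$j=0,\dots,\lceil\log_2n\rceil$}
\STATE Let $A^{(j)}$ consist of the columns with more than $2^{j-1}$ and at most $2^j$ non-zero entries.
\STATE Let the block $C_0$ consist of its $2\ell\cdot2^j$ non-zero rows of largest norm (all of them, if fewer).
\STATE Transpose $C_0$ if it has more rows than columns.
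\FOR{$i=1,\dots,R$}
\STATE Cut $C_{i-1}$ into bands of $b$ rows (the last may be shorter). Apply {\sf Gram} and Lemma~\ref{lem:select} to each.
\STATE Collect the outputs in block-diagonal matrices $S_i,W_i$, and set $C_i=S_iC_{i-1}$.
\ENDFOR
\STATE Obtain $V$ from Fact~\ref{fact:fd} applied to $C_R$. Approximate $C_0$ by $(W_1\cdots W_RC_RV)V^\top$.
\ENDFOR
\STATE Let $A'$ hold these approximations in the original positions of the blocks, and zeros elsewhere.
\ENSURE $\wh A=A'_{k+\ell}$, in factored form.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reduce}
Fix $\gamma\in(0,1]$. If all calls to {\sf Gram} satisfy \eqref{eq:gram}, then Algorithm~\ref{alg:reduce} outputs a matrix of rank at most $2\ell$ with $\|A-\wh A\|^2=O(T(A)/\ell)$. Apart from these calls it is deterministic and takes time $O(\nnz(A))+(n+d)\,\poly(\ell)$. Moreover:
\begin{enumerate}
\item[(a)] there are $O(d)$ calls, each on a matrix with at most $b=O(\ell^{1+\gamma})$ rows;
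\item[(b)] together these matrices have $O(\nnz(A))$ non-zero entries and $O(\nnz(A)+(n+d)\ell)$ columns;
\item[(c)] for every $N$, those with fewer than $N$ columns together have $O(N^2\log(2n))$ non-zero entries.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:det}. Running the algorithm with $\ell$ multiplied by a constant gives an $\ell$-proxy of rank $O(\ell)$. Computing the Gram matrices exactly now yields our first main result.

\begin{theorem}\label{thm:det}
For every constant $\gamma>0$, an $\ell$-proxy of $A\in\R^{n\times d}$ of rank $O(\ell)$ can be computed deterministically in time
$O(\nnz(A)\,\ell^{1/2+\gamma})+(n+d)\,\poly(\ell)$.
For $\eps\in(0,1)$, a matrix $X$ of rank at most $k$ satisfying \eqref{eq:pca} can be computed deterministically in time
\[
O\big(\nnz(A)\,(\sqrt{k}/\eps)^{1+\gamma}\big)+(n+d)\,\poly(k/\eps).
\]
Without fast matrix multiplication, it can be computed in time $O(\nnz(A)(k/\eps)^{1+\gamma})+(n+d)\,\poly(k/\eps)$.
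\end{theorem}

\begin{proofsketch}
We split the columns of a band by density, as in \citet{yz05}. A column with at most $\sqrt b$ non-zero entries is added to the Gram matrix directly, at cost $\sqrt b$ per entry. The other columns are processed in long batches by Fact~\ref{fact:lr}, at cost $b^{1+\gamma}$ per column. See Appendix~\ref{app:detthm}.
\end{proofsketch}

\section{Tradeoff between Running Time and Failure Probability}\label{sec:rand}

\littleheader{Subspace Embeddings.}
We now want a $d\times d$ matrix $B$ with $\|By\|^2=(1\pm\eps)\|Ay\|^2$ for all $y\in\R^d$. The usual approach passes through $HA$ for a sparse random matrix $H$ that is independent of $A$. An argument of \citet{chandar10} shows that this cannot give a very small failure probability, even for $d=1$.

\begin{proposition}\label{prop:obl}
Let $H$ be a random $m\times n$ matrix with at most $\Delta\ge1$ non-zero entries per column, where $n\ge8\Delta m$. If for each $x\in\R^n$ we have $\|Hx\|^2=(1\pm\frac12)\|x\|^2$ with probability at least $1-\delta$, then $\Delta\ge\ln(1/\delta)/(4\ln n)$.
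\end{proposition}

We therefore use a sparse sketch only to \emph{locate} the rows of high leverage. These rows are kept exactly. The others are sampled uniformly, which fails with exponentially small probability.

The difficulty is that an important row may cancel against other rows in each of the $D$ buckets to which it is added. For constant $D$ this can happen with probability $1/\poly(n)$. On an expander, however, the important rows cannot all hide at once. We remove the buckets that stand out, subtract their rows from the sketch, and look again. Each row is added once and subtracted at most once, so the cost per non-zero entry does not depend on the number of rounds.

\littleheader{Peeling.}
All parameters are powers of one integer $u\ge u_0$, where $u_0$ is a large absolute constant. We have not tried to optimize the exponents. Right vertices are called \emph{buckets}.

\begin{lemma}\label{lem:graph}
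There is a bipartite graph with $N=u^{40}$ left vertices of degree $D\le u$, and at most $2u^{37}$ buckets of degree at most $u^4$, in which every set of $j\le u^9$ left vertices has at least $3Dj/4$ neighbors. Such a graph exists with $D=8$, and one with $D=O(\log^4u)$ can be constructed deterministically in time $\poly(u)$.
\end{lemma}

\begin{algorithm}[t]
\caption{Approximating $A^\top A$ by peeling and uniform sampling}
\label{alg:peel}
\begin{algorithmic}[1]
\REQUIRE a matrix $A$ with $N=u^{40}$ rows and at most $u$ columns; a graph as in Lemma~\ref{lem:graph}.
\STATE Assign the rows to the left vertices by a uniformly random bijection. Declare all rows \emph{live}.
\FOR{$L=\lceil13\log_2u\rceil$ rounds}
\STATE Let $Y$ have one row per bucket, equal to the sum of the live rows adjacent to it.
\STATE Mark the $u^{32}$ buckets with the largest leverage scores in $Y$.
\STATE Remove every live row that is adjacent to a marked bucket.
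\ENDFOR
\STATE Draw $u^{38}$ of the $N$ rows uniformly with replacement.
\ENSURE $G=\sum_{\text{removed rows }a}a^\top a\;+\;u^2\sum_{\text{draws }a\text{ that are live}}a^\top a$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:peel}
Algorithm~\ref{alg:peel} always runs in time $O(D\cdot\nnz(A)+N)$. With probability at least $1-2e^{-u}$,
\[
(1-1/u)A^\top A\preceq G\preceq(1+1/u)A^\top A .
\]
\end{lemma}

\begin{proofsketch}
Give each row a weight equal to the square root of its leverage score in $A$, and call the row heavy if its weight exceeds $u^{-4}$. The algorithm does not know these weights. A heavy row survives a round only if it is nearly cancelled in all its buckets. Expansion limits the cancellation among heavy rows. The random bijection limits the total weight of the light rows that share a bucket with a heavy row, and this single event covers all rounds. As a result, the live heavy weight halves in each round, up to a small additive term. See Appendix~\ref{app:peel}.
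\end{proofsketch}

In the next two theorems, $D=8$ if the algorithm is given the degree-$8$ graph of Lemma~\ref{lem:graph}, which depends only on $u$. Otherwise $D=O(\log^4u)$.

\begin{theorem}\label{thm:embed}
Let $A\in\R^{n\times d}$ and $\eps,\delta\in(0,1)$, and let $u=\Theta(d+1/\eps+\log(2n/\delta))$. In time
\[
O(D\cdot\nnz(A))+\poly(d/\eps)+\poly(\log(1/\delta))
\]
one can compute $B\in\R^{d\times d}$ such that, with probability at least $1-\delta$, $\|By\|^2=(1\pm\eps)\|Ay\|^2$ for all $y$.
\end{theorem}

Appending a response vector to $A$ as an extra column gives $(1+O(\eps))$-approximate least squares regression within the same bounds.

\littleheader{Fast PCA.}
The transpose of a band in Algorithm~\ref{alg:reduce} is a matrix with few columns, so peeling implements {\sf Gram}. This gives our second main result.

\begin{theorem}\label{thm:rand}
Let $A\in\R^{n\times d}$ and $\delta\in(0,1)$, and let $u=\Theta(\ell^2+\log((n+d)/\delta))$. In time
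\[
O(D\cdot\nnz(A))+(n+d)\,\poly(\ell)+\poly(\log(1/\delta))
\]
one can compute a matrix of rank $O(\ell)$ that is an $\ell$-proxy of $A$ with probability at least $1-\delta$. With $\ell=O(k/\eps^2)$, the same bounds hold for computing a matrix $X$ of rank at most $k$ satisfying \eqref{eq:pca}.
\end{theorem}

\section{Guarantees for Distributed $\ell_2$-Error Fitting}\label{sec:dist}

Let the rows of $P\in\R^{n\times d}$ be divided among $s$ servers, where server $i$ holds $P^{(i)}\in\R^{n_i\times d}$ and communicates with a coordinator. For a finite set $\cL$ of centers (points or affine subspaces), let $d^2(P,\cL)$ be the sum of squared distances from the rows of $P$ to their nearest centers. We say that $\cL$ has \emph{rank at most $k$} if all its centers lie in one $k$-dimensional linear subspace. This covers $k$-means, and it covers clustering by $k'$ subspaces of dimension $r$ when $k=k'(r+1)$.

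The protocol is {\sf disPCA} run on proxies. Server $i$ computes an $\ell$-proxy $\wh P^{(i)}$ of $P^{(i)}$ of rank $O(\ell)$. It sends the top $t$ right singular vectors of the proxy, scaled by their singular values. The coordinator stacks these as the rows of a matrix $Y$ and returns the matrix $V$ of its top $t$ right singular vectors. The communication is $O(std)$ words. Let $\wt P$ be the stack of the matrices $(\wh P^{(i)})_tVV^\top$, each of which is known to its server.

\begin{theorem}\label{thm:dist}
Let $\eps\in(0,1/2)$ and let $C$ be a sufficiently large absolute constant.
\begin{enumerate}
\item[(a)] If $t=k+\lceil Ck/\eps\rceil$ and $\ell=\lceil Ck/\eps^2\rceil$, then the first $k$ columns $Z$ of $V$ satisfy $\|P-PZZ^\top\|_F^2\le(1+\eps)T(P)$.
\item[(b)] If $t=k+\lceil Ck/\eps^2\rceil$ and $\ell=\lceil Ct/\eps^2\rceil$, then there is a $c_0\ge0$ such that every $\cL$ of rank at most $k$ satisfies
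\[
(1-\eps)\,d^2(P,\cL)\le d^2(\wt P,\cL)+c_0\le(1+\eps)\,d^2(P,\cL).
\]
\end{enumerate}
The protocol can be run deterministically, with server $i$ spending time $O(\nnz(P^{(i)})\ell^{1/2+\gamma})+(n_i+d)\poly(k/\eps)$. It can also be run with failure probability $\delta$, with server $i$ spending time $O(D\cdot\nnz(P^{(i)}))+(n_i+d)\poly(k/\eps)+\poly(\log(s/\delta))$. Here $D$ is as in Theorem~\ref{thm:rand} for failure probability $\delta/s$. The coordinator spends time $O(d(st)^2)$.
\end{theorem}

Since $c_0\ge0$, an $\alpha$-approximate clustering of the $t$-dimensional data $\wt P$ gives centers that are $\frac{1+\eps}{1-\eps}\alpha$-approximate for $P$. The case $s=1$ is a deterministic dimension reduction for $k$-means on sparse data. The proof is in Appendix~\ref{app:dist}.

\appendix

\section{Guarantees for Deterministic PCA}\label{app:det}

\subsection{Proof of Lemma~\ref{lem:cost}}

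Expanding the squares gives
\[
\|\wh A-X\|_F^2+c-\|A-X\|_F^2=2\langle A-\wh A,\;X-A_k\rangle .
\]
Since $T(A)\le\|A-X\|_F^2$, we have $\|A-\wh A\|\le\|A-X\|_F/\sqrt\ell$ and $\|X-A_k\|_F\le2\|A-X\|_F$. The matrix $X-A_k$ has rank at most $2k$, so the right side has absolute value at most
\[
2\|A-\wh A\|\sqrt{2k}\,\|X-A_k\|_F\le4\sqrt{2k/\ell}\,\|A-X\|_F^2\le\eps\|A-X\|_F^2 .
\]
For $X=\wh A_k$ this gives
\[
(1-\eps)T(A)\le(1-\eps)\|A-\wh A_k\|_F^2\le T(\wh A)+c\le\|\wh A-A_k\|_F^2+c=T(A),
\]
which contains the last two claims. \qed

\subsection{Proof of Lemma~\ref{lem:trim}}

Suppose a matrix $B$ has at most $s$ non-zero entries per column and squared row norms at most $\omega$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sparse}
\|B^\top x\|^2=\sum_j\Big(\sum_ix_iB_{ij}\Big)^2\le s\sum_{i,j}x_i^2B_{ij}^2\le s\omega\|x\|^2 .
\end{equation}
If only zero rows of $M$ are discarded there is nothing to prove. Otherwise let $\omega>0$ be the smallest squared norm of a kept row. By \eqref{eq:sparse}, the discarded part has squared spectral norm at most $s\omega$.

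Let $B$ consist of the $2\ell s$ kept rows, each scaled down to squared norm $\omega$. Then $B^\top B\preceq M^\top M$, and $\|B\|^2\le s\omega$ by \eqref{eq:sparse}. Hence
\[
T(M)\ge T(B)\ge\|B\|_F^2-k\|B\|^2\ge2\ell s\omega-ks\omega\ge\ell s\omega ,
\]
so $s\omega\le T(M)/\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:select}}

Let $F=G^{1/2}$. By \eqref{eq:gram} we have $T(F)\le\frac32T(M)$, and $M=F\Xi$ where $\Xi=F^+M$ satisfies $\|\Xi\|^2\le2$. The matrix $\Xi$ is used only in the analysis.

\littleheader{Choosing $S$.}
Put $\lambda=T(F)/\ell$ and $U=F(F^\top F+\lambda I)^{+/2}$. Then $\|U\|\le1$ and $F=U(F^\top F+\lambda I)^{1/2}$. Also $\|U\|_F^2\le k+\ell$. Indeed, if $\lambda>0$ this norm is $\sum_i\sigma_i^2(F)/(\sigma_i^2(F)+\lambda)\le k+T(F)/\lambda$, and if $\lambda=0$ then $U$ has rank at most $k$.

Let $z$ be the column vector whose $i$-th entry is the norm of row $i$ of $F-F_k$, divided by $\sqrt{T(F)}$. If $T(F)=0$, let $z=0$. Apply Fact~\ref{fact:bss} to $[\,U\ z\,]/\sqrt2$ with $\rho=2\ell$. This gives $S$ with at most $h=O(\ell)$ rows such that $\|(SU)^\top SU-U^\top U\|\le\frac12$ and $\|Sz\|^2\le\frac32$. Writing $C=SF$, we obtain
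\begin{equation}\label{eq:ridge}
\tfrac12F^\top F-\tfrac\lambda2I\preceq C^\top C\preceq\tfrac32F^\top F+\tfrac\lambda2I,
\qquad \|S(F-F_k)\|_F^2\le\tfrac32T(F).
\end{equation}

\littleheader{Part (a).}
Let $H=2C^\top C+\lambda I$ and $W=2FH^+C^\top$. By \eqref{eq:ridge}, $F^\top F\preceq H$, so $\|FH^{+/2}\|\le1$ and $FH^+H=F$. Since $2C^\top C\preceq H$, also $\|\sqrt2\,CH^{+/2}\|\le1$. Therefore $\|W\|\le\sqrt2$. Next,
\[
F-WSF=F-FH^+(H-\lambda I)=\lambda FH^+ .
\]
This matrix is zero if $\lambda=0$. Otherwise its norm is at most $\lambda\|H^{-1/2}\|\le\sqrt\lambda$. Multiplying on the right by $\Xi$ gives $\|M-WSM\|^2\le2\lambda\le3T(M)/\ell$.

\littleheader{Part (b).}
Let $\Omega=\Xi\Pi$, so that $F\Omega=M\Pi$ and $\|\Omega\|^2\le2$. Write $F_k=FQ$, where $Q$ is an orthogonal projection of rank at most $k$. The matrix $F_k$ is also a projection of $F$ from the left, so $\|F_k\Omega\|_F\le\|F\Omega\|_F$. By \eqref{eq:ridge} and $k\le\ell$,
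\[
\|SF_k\Omega\|_F^2=\|CQ\Omega\|_F^2\le\tfrac32\|F_k\Omega\|_F^2+\tfrac\lambda2\|Q\Omega\|_F^2\le\tfrac32\|M\Pi\|_F^2+T(F),
\]
and $\|S(F-F_k)\Omega\|_F^2\le3T(F)$. Thus
\[
\|SM\Pi\|_F^2\le2\|SF_k\Omega\|_F^2+2\|S(F-F_k)\Omega\|_F^2\le3\|M\Pi\|_F^2+8T(F),
\]
and $8T(F)\le12\,T(M)$. \qed

\subsection{Proof of Theorem~\ref{thm:reduce}}

In this proof the subscript on $C_i$, $S_i$, $W_i$ and $E_i$ is the round number.

\littleheader{Error within a block.}
Let $\Pi$ project onto the orthogonal complement of the top $k$ right singular vectors of $C_{i-1}$. Sum Lemma~\ref{lem:select}(b) over the bands of round $i$ and use Fact~\ref{fact:basic}(a). This gives
\[
T(C_i)\le\|C_i\Pi\|_F^2\le3\|C_{i-1}\Pi\|_F^2+12\,T(C_{i-1})=15\,T(C_{i-1}).
\]
Let $E_i=C_{i-1}-W_iC_i$ for $i\le R$, and let $E_{R+1}=C_R-C_RVV^\top$. By Lemma~\ref{lem:select}(a) and Facts~\ref{fact:basic}(a) and~\ref{fact:fd},
\[
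\|E_i\|^2\le3T(C_{i-1})/\ell\le3\cdot15^{i-1}T(C_0)/\ell\qquad(1\le i\le R+1).
\]
Each $W_i$ is block diagonal, so $\|W_i\|^2\le2$. The error telescopes:
\[
C_0-W_1\cdots W_RC_RVV^\top=\sum_{i=1}^{R+1}W_1\cdots W_{i-1}E_i .
\]
Since $R$ is a constant, its squared norm is $O(T(C_0)/\ell)$. Transposition changes neither norms nor tails.

\littleheader{Total error.}
The block of class $j$ has tail at most $T(A^{(j)})$. Together with Lemma~\ref{lem:trim}, this shows that the restriction of $A-A'$ to the columns of class $j$ has squared norm $O(T(A^{(j)})/\ell)$. Fact~\ref{fact:basic}(a) gives $\|A-A'\|^2=O(T(A)/\ell)$, with no loss from the number of classes. Fact~\ref{fact:basic}(c) gives the same bound for $\wh A=A'_{k+\ell}$.

\littleheader{Sizes of the blocks.}
Let $J=\lceil\log_2n\rceil$, and let block $j$ have $n_j$ rows and $d_j$ columns before transposition. Then $n_j\le2\ell\cdot2^j$ and $2^jd_j\le2\,\nnz(A^{(j)})$. Hence
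\begin{equation}\label{eq:area}
\sum_jn_jd_j\le4\ell\,\nnz(A),\qquad\sum_jn_j\le8\ell n,\qquad\sum_jd_j\le d .
\end{equation}
After transposition, say the block is $a\times w$ with $a\le w$. A round never increases the number of rows or of non-zero entries. So each round makes at most $\lceil a/b\rceil\le d_j$ calls, on matrices with at most $aw/b+w$ columns in total. Since $b\ge\ell$, claims (a) and (b) follow from \eqref{eq:area}. A block with $w<N$ has fewer than $N^2$ entries, and there are at most $J+1$ blocks, which gives (c).

\littleheader{Running time.}
Bucket sorting and linear-time selection produce the blocks in time $O(\nnz(A)+n+d)$. A round takes time $O(\nnz(C_0)+w)$ to arrange each band by columns and to rescale rows, plus $\poly(\ell)$ per band.

A round turns $a'$ rows into at most $h\lceil a'/b\rceil\le a'/g+h$ rows. As $g\ge2$ and $g^R\ge\ell^2$, the matrix $C_R$ has at most $a/\ell^2+2h$ rows. Computing $V$ and $C_RV$ therefore takes time $O(aw/\ell+w\ell^2)$. Applying the block-diagonal matrices $W_R,\dots,W_1$ takes time $O(a\ell^2)$. By \eqref{eq:area}, all of this sums to $O(\nnz(A))+(n+d)\poly(\ell)$.

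It remains to truncate $A'$. In time $O((n_j+d_j)\ell^2)$, write the approximation of block $j$ as $L_jV_j^\top$, where $V_j$ has at most $2\ell$ orthonormal columns. Pad the factors implicitly with zero rows. Then $A'=\bar L\bar V^\top$, where $\bar L=[L_0\cdots L_J]$ and $\bar V=[V_0\cdots V_J]$. The columns of $\bar V$ are orthonormal because the classes are disjoint. For $i\le j$ we compute $L_i^\top L_j$ in time $O(n_i\ell^2)$ by looking up the rows of $L_i$ in $L_j$. So $\bar L^\top\bar L$ costs
\[
O\Big(\ell^3\sum_{i\le J}2^i(J-i+1)\Big)=O(n\ell^3).
\]
The matrix $Q$ of its top $k+\ell$ eigenvectors (all of them, if fewer) costs $O(\ell^3(J+1)^3)=O(n\ell^3)$. Finally $\wh A=(\bar LQ)(\bar VQ)^\top$, and these two factors cost $O(\sum_j(n_j+d_j)\ell^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:detthm}

Assume $\gamma\le1$. We implement {\sf Gram} by computing $MM^\top$ exactly, as the sum of the outer products of the columns of $M$. A column with $s\le\sqrt b$ non-zero entries is added in time $O(s^2)=O(s\sqrt b)$. There are at most $\nnz(M)/\sqrt b$ other columns. Group them into batches of $b^q$, padding the last batch, and apply Fact~\ref{fact:lr}. The total time is $O(\nnz(M)\,b^{1/2+\gamma})+\poly(b)$.

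By Theorem~\ref{thm:reduce}(a) and (b), all calls together take time $O(\nnz(A)\,\ell^{(1+\gamma)(1/2+\gamma)})+(n+d)\poly(\ell)$. Rescaling $\gamma$ proves the claim about proxies. For PCA take $\ell=\lceil128k/\eps^2\rceil$ and output $\wh A_k$, which is obtained from the factors in time $O((n+d)\ell^2)$. Lemma~\ref{lem:cost}, applied with $\eps/2$, gives \eqref{eq:pca}.

Without fast matrix multiplication, add every column directly, in time $O(b\cdot\nnz(M)+b^2)$. Take $\ell=\lceil k/\eps\rceil$, and let $V$ be an orthonormal basis of the row space of the proxy. Then $\|A(I-VV^\top)\|^2\le\|A-\wh A\|^2\le T(A)/\ell$. Compute $AV$ in time $O((\nnz(A)+n)\ell)$ and output $X=(AV)_kV^\top$. This is the best rank-$k$ approximation of $A$ with rows in the span of $V$, so
\[
\|A-X\|_F^2\le\|A-A_kVV^\top\|_F^2=T(A)+\|A_k(I-VV^\top)\|_F^2\le T(A)+k\|A(I-VV^\top)\|^2 .
\]
The right side is at most $(1+\eps)T(A)$. \qed

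\section{Guarantees with Small Failure Probability}

\subsection{Proof of Proposition~\ref{prop:obl}}

Consider the $0/1$ vectors with exactly $1$ or exactly $4\Delta$ ones. There are at most $n^{4\Delta}$ of them. It suffices to show that every outcome $H$ fails on one of them, since then $\delta\ge n^{-4\Delta}$.

If some column has squared norm below $1/2$, then $H$ fails on a standard basis vector. Otherwise every column has an entry of magnitude at least $1/\sqrt{2\Delta}$. Since $n\ge8\Delta m$, some $4\Delta$ columns have such an entry in the same row and with the same sign. Their indicator vector $x$ has $\|Hx\|^2\ge8\Delta=2\|x\|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:graph}}

We first obtain the expansion with at most $u^{37}$ buckets, ignoring their degrees. For the explicit graph this is Fact~\ref{fact:guv} with $K=u^9$.

For $D=8$, take $8$ groups of $u^{36}$ buckets, and join each left vertex to a random bucket in each group. A set of $j\le u^9$ left vertices fails to expand only if at least $2j$ of its $8j$ edges, exposed in order, hit a bucket that was hit before. Each edge does so with conditional probability at most $u^{-27}$. So some set fails with probability at most $\sum_{j\ge1}u^{40j}2^{8j}u^{-54j}<1$.

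Now split each bucket of degree $f$ into $\lceil f/u^4\rceil$ buckets of degree at most $u^4$. No neighborhood gets smaller, and at most $ND/u^4\le u^{37}$ buckets are added. \qed

\subsection{Proof of Lemma~\ref{lem:peel}}\label{app:peel}

\littleheader{Running time.}
We maintain $Y$ by subtracting each removed row from its $D$ buckets. All additions and subtractions take time $O(D\cdot\nnz(A)+N)$. The leverage scores of $Y$ cost $O(u^{37}\cdot u^2)$ per round, and $L\le u$. At most $L\cdot u^{32}\cdot u^4\le u^{37}$ rows are removed, so forming $G$ costs $O(u^{38}\cdot u^2)$. These last two costs are $O(N)$ in total.

\littleheader{Notation.}
For row $a_i$ of $A$ let $x_i=a_i(A^\top A)^{+/2}$, and call $\|x_i\|$ its \emph{weight}. Then $\sum_ix_i^\top x_i\preceq I$, each weight is at most $1$, and $\sum_i\|x_i\|^2\le u$. Put $\beta=u^{-4}$. A row is \emph{heavy} if its weight exceeds $\beta$, and \emph{light} otherwise. There are at most $u/\beta^2=u^9$ heavy rows. This classification does not depend on the random choices.

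Let $\Gamma$ be the set of buckets adjacent to a heavy row, so $|\Gamma|\le Du^9$. Let $Z$ be the total weight of the light rows adjacent to $\Gamma$. Both are defined before any row is removed.

\begin{claim}\label{cl:light}
With probability at least $1-e^{-u}$ over the bijection, $Z\le(u+2)\beta$.
\end{claim}
\begin{proof}
Condition on the positions of the heavy rows. At most $Du^9\cdot u^4\le u^{14}$ other positions are adjacent to $\Gamma$. They receive a uniform sample of the light rows without replacement. There are at least $N/2$ light rows, so by Cauchy--Schwarz their mean weight is at most $\sqrt{2u/N}\le u^{-19}$.

The exponential moment of a sum sampled without replacement is at most that of the sum sampled with replacement \citep[Theorem~4]{hoeffding63}. Using $e^y\le1+2y$ for $y\in[0,1]$,
\[
\E\,e^{Z/\beta}\le\big(1+2u^{-19}/\beta\big)^{u^{14}}\le e^{2/u}\le e^2 .
\]
The claim follows from Markov's inequality.
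\end{proof}

The next three claims hold for every bijection.

\begin{claim}\label{cl:bucket}
In any round, the sum of $x_i$ over the live rows of an unmarked bucket has norm at most $\theta=u^{-13}$.
\end{claim}
\begin{proof}
A bucket has at most $u^4$ rows and each row lies in $D\le u$ buckets. By Cauchy--Schwarz, $Y^\top Y\preceq u^5A^\top A$. The leverage scores of $Y$ sum to at most $u$, so an unmarked row $y$ of $Y$ has score at most $u/u^{32}$. Hence $y^\top y\preceq u^{-31}Y^\top Y\preceq u^{-26}A^\top A$, which gives $\|y(A^\top A)^{+/2}\|\le u^{-13}$.
\end{proof}

Let $\Phi_r$ be the total weight of the live heavy rows after $r$ rounds. At the start of round $r+1$, order these rows by non-increasing weight. For a bucket $v$, let $c_v$ be the total weight of its live heavy rows other than the first one in this order.

\begin{claim}\label{cl:collide}
$\sum_vc_v\le D\Phi_r/4$.
\end{claim}
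\begin{proof}
This is the argument of \citet{bgiks08}. Let the weights be $w_1\ge\dots\ge w_m$, and put $w_{m+1}=0$. Let $e_i$ be the number of buckets of the $i$-th row that also contain an earlier row. By expansion, $e_1+\dots+e_j\le Dj/4$ for every $j\le m$. Therefore
\[
\sum_vc_v=\sum_ie_iw_i=\sum_j(w_j-w_{j+1})(e_1+\dots+e_j)\le\frac D4\sum_jj(w_j-w_{j+1})=\frac D4\Phi_r .\qedhere
\]
\end{proof}

\begin{claim}\label{cl:halve}
$\Phi_{r+1}\le\Phi_r/2+\beta+Z$.
\end{claim}
\begin{proof}
Consider round $r+1$, and let $z_v$ be the total weight of the live light rows in bucket $v$. Then $\sum_{v\in\Gamma}z_v\le DZ$. If $v$ is unmarked, Claim~\ref{cl:bucket} and the triangle inequality show that its first live heavy row, if any, has weight at most $\theta+c_v+z_v$. So its live heavy rows have total weight at most $\theta+2c_v+z_v$.

A heavy row that survives the round lies in $D$ buckets, all unmarked and all in $\Gamma$. Hence, by Claim~\ref{cl:collide},
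\[
D\Phi_{r+1}\le\sum_{v\in\Gamma}(\theta+2c_v+z_v)\le Du^9\theta+D\Phi_r/2+DZ .
\]
Since $u^9\theta=\beta$, the claim follows.
\end{proof}

\littleheader{The remaining rows.}
Fix a bijection for which the bound of Claim~\ref{cl:light} holds. We have $\Phi_0\le u^9$ and $2^{-L}\le u^{-13}$, so Claim~\ref{cl:halve} gives
\[
\Phi_L\le2^{-L}\Phi_0+2(\beta+Z)\le(2u+7)\beta\le3u^{-3}.
\]
Thus every row that is still live, heavy or light, has weight at most $3u^{-3}$.

For the $j$-th draw, let $X_j=u^2x_i^\top x_i$ if it is a live row $i$, and let $X_j=0$ otherwise. These matrices are independent, and $0\preceq X_j\preceq\mu I$ with $\mu=9u^{-4}$. Also $\sum_j\E X_j=\sum_{i\text{ live}}x_i^\top x_i\preceq I$. So $\|X_j-\E X_j\|\le\mu$ and $\|\sum_j\E(X_j-\E X_j)^2\|\le\mu$. The matrix Bernstein inequality \citep[Theorem~1.4]{tropp12} gives, for $\eta=1/u$,
\[
\Pr\Big[\Big\|\sum_j(X_j-\E X_j)\Big\|\ge\eta\Big]\le2u\exp\Big(-\frac{\eta^2/2}{\mu+\mu\eta/3}\Big)\le2u\,e^{-u^2/24}\le e^{-u}.
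\]
The removed rows enter $G$ exactly, so
\[
G-A^\top A=(A^\top A)^{1/2}\Big(\sum_j(X_j-\E X_j)\Big)(A^\top A)^{1/2}.
\]
Adding the two failure probabilities completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:embed}}

Let $u=\max\{u_0,d,\lceil1/\eps\rceil,\lceil\ln(2n/\delta)\rceil\}$. Zero rows play no role, so assume $n\le\nnz(A)$. Cut $A$ into chunks of $N=u^{40}$ rows, padding the last with zeros. Run Algorithm~\ref{alg:peel} on each chunk with the same graph. Let $G$ be the sum of the outputs, and return $B=G^{1/2}$.

There are at most $n$ chunks, so all succeed with probability at least $1-2ne^{-u}\ge1-\delta$. In that case $(1-\eps)A^\top A\preceq G\preceq(1+\eps)A^\top A$. Once the graph is available, the time is
\begin{equation}\label{eq:chunks}
O(D\cdot\nnz(A)+n+N).
\end{equation}
Both $N$ and the time to build the graph are $\poly(u)$. Any fixed power of $\ln n$ is $O(n)$, so $\poly(u)\le O(n)+\poly(d/\eps)+\poly(\log(1/\delta))$. \qed

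\subsection{Proof of Theorem~\ref{thm:rand}}

Run Algorithm~\ref{alg:reduce} with $\gamma=1$ and with $\ell$ multiplied by a suitable constant, so $b=O(\ell^2)$. Choose the constant in $u=\Theta(\ell^2+\log((n+d)/\delta))$ large enough, and in particular so that $u\ge\max\{u_0,b\}$. Let $N=u^{40}$, and obtain the graph once.

If a matrix $M$ passed to {\sf Gram} has fewer than $N$ columns, compute $MM^\top$ exactly in time $O(b\cdot\nnz(M)+b^2)$. By Theorem~\ref{thm:reduce}(a) and (c), these calls cost $O(bN^2\log(2n)+db^2)\le\poly(u)+d\,\poly(\ell)$ in total.

If $M$ has $w\ge N$ columns, cut $M^\top$ into chunks and apply Algorithm~\ref{alg:peel} as in the previous proof, with fresh randomness. As in \eqref{eq:chunks}, this costs $O(D\cdot\nnz(M)+w)$. By Theorem~\ref{thm:reduce}(b), these calls cost $O(D\cdot\nnz(A)+(n+d)\ell)$ in total.

There are $\poly(n+d)$ chunks overall. Conditioned on the past, each fails with probability at most $2e^{-u}$. So all calls satisfy \eqref{eq:gram} with probability at least $1-\delta$, and then the output is an $\ell$-proxy. The time bound holds in every case, because the computation in Lemma~\ref{lem:select} only needs $G$ to be positive semidefinite. Finally, $\poly(u)\le O(n+d)+\poly(\ell)+\poly(\log(1/\delta))$. The claim about PCA follows from Lemma~\ref{lem:cost}, as in Appendix~\ref{app:detthm}. \qed

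\section{Proof of Theorem~\ref{thm:dist}}\label{app:dist}

The running times follow from Theorem~\ref{thm:det}, and from Theorem~\ref{thm:rand} with failure probability $\delta/s$ per server. All other local work is on factored matrices of rank $O(\ell)$.

Assume that every server has computed a proxy. Write $T=T(P)$ and $\eta=\eps/3$, and let $\wh P$ be the stack of the matrices $\wh P^{(i)}$. By Fact~\ref{fact:basic}(a), $\wh P$ is an $\ell$-proxy of $P$. In both parts $\ell\ge t-k$.

\littleheader{Part (a).}
By Fact~\ref{fact:basic}(c), $\sigma_{t+1}^2(\wh P^{(i)})\le4T(P^{(i)})/(t-k)$. Summing over the servers gives
\[
0\preceq\wh P^\top\wh P-Y^\top Y\preceq\frac{4T}{t-k}I\preceq\frac{\eta T}{k}I .
\]
Let $Z^*$ hold the top $k$ right singular vectors of $\wh P$. Then
\[
\|\wh PZ\|_F^2\ge\|YZ\|_F^2\ge\|YZ^*\|_F^2\ge\|\wh PZ^*\|_F^2-\eta T .
\]
So $X=\wh PZZ^\top$ satisfies $\|\wh P-X\|_F^2\le T(\wh P)+\eta T\le\|\wh P-P_k\|_F^2+\eta T$. Lemma~\ref{lem:cost}, applied with $\eta$, gives $(1-\eta)\|P-X\|_F^2\le(1+\eta)T$. The rows of $X$ lie in the span of $Z$, so
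\[
\|P-PZZ^\top\|_F^2\le\|P-X\|_F^2\le\frac{1+\eta}{1-\eta}\,T\le(1+\eps)T .
\]

\littleheader{Part (b).}
Let $P'$ be the stack of the matrices $(\wh P^{(i)})_t$. By Fact~\ref{fact:basic}(c) and (a), $\|P-P'\|\le3\sqrt{T/(t-k)}$. Since $P'^\top P'=Y^\top Y$, we have $\wt P=P'VV^\top=P'_t$. Applying Fact~\ref{fact:basic}(c) again gives $\|P-\wt P\|\le7\sqrt{T/(t-k)}$. For large $C$, Lemma~\ref{lem:cost} therefore applies to $P$ and $\wt P$ with accuracy $\eta$. Let $c$ be its constant.

We check that $c$ is not very negative. Since $P'^\top P'\preceq\wh P^\top\wh P$, we have $\sigma_j(\wt P)\le\sigma_j(\wh P)\le\sigma_j(P)+\sqrt{T/\ell}$ for all $j$. The matrix $\wt P$ has rank at most $t$, so
\[
\sqrt{T(\wt P)}\le\sqrt T+\sqrt{tT/\ell}.
\]
Thus $T(\wt P)\le(1+\eta)T$, and Lemma~\ref{lem:cost} gives $c\ge-2\eta T$. Let $c_0=\max\{c,0\}$. Every $X$ of rank at most $k$ has $\|P-X\|_F^2\ge T$, and hence
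\[
(1-\eta)\|P-X\|_F^2\le\|\wt P-X\|_F^2+c_0\le(1+3\eta)\|P-X\|_F^2 .
\]
Now minimize each of the three expressions over the matrices $X$ whose rows lie on centers of $\cL$. All of these have rank at most $k$. The minima of $\|P-X\|_F^2$ and $\|\wt P-X\|_F^2$ are $d^2(P,\cL)$ and $d^2(\wt P,\cL)$, which proves the theorem. \qed

\end{document}
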